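\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\ex}{ex}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dext}{\Delta_{\textit{ext}}}
\newcommand{\Dlex}{\Delta_{\textit{lex}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{\bf On the Power of Outliers in Measuring the Divisiveness of Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

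\begin{document}
\maketitle

\begin{abstract}\noindent
A divisiveness selection function picks the most divisive proposals from a profile of rankings. We study such functions, defined for all finite sets of proposals, under five axioms. Three are due to Endriss: Position Unanimity, Uniform Reinforcement, and Inversion Invariance. The other two ask that comparisons between proposals depend only on their distributions of positions and respect absolute Lorenz dominance. We prove that these axioms are consistent, but hand control to outliers. With $n$ agents and $m$ proposals, a proposal whose best and worst positions are $s$ apart cannot be selected if those of another are at least $2s+\log_2(nm)+3$ apart, even when a single agent is responsible. The coefficient of $\log_2 n$ is optimal. If we also require invariance under duplicating all proposals, then Young's continuity axiom must fail. Adding a weak form of reinforcement to these six axioms determines the function up to ties: it must maximise first the range of positions, and then the number of agents at the less populated end of that range. We construct a polynomial-time function satisfying all seven axioms.
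\end{abstract}

\section{Introduction}

A platform on which citizens rank policy proposals may want to report which proposals divide them most \citep{NavarreteEtAl2024}. To find out how this should be done, \citet{Endriss2025} introduced \emph{divisiveness selection functions} and proposed axioms for them. Two of these stand out. \emph{Position Unanimity} says that a proposal placed in the same position by everyone is not most divisive. \emph{Uniform Reinforcement} says that adding one agent for each possible ranking changes nothing. The obvious measure, the variance of a proposal's position, satisfies the first axiom, but Endriss shows that it violates the second. What should take its place?

We answer this question for measures that share two basic features of the variance. They compare proposals by how often each occupies each position, whatever the total number of proposals, and they never regard more dispersion as less divisive. Such measures can satisfy both axioms, while treating top and bottom symmetrically. But all those that do are governed by outliers. Suppose a billion agents rank a hundred proposals, and everyone ranks $x$ first except for one agent who ranks it last. Then no proposal whose positions stay within a window of thirty can be selected, not even one that splits the population evenly between the two ends of that window.

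\paragraph{Related work.}
The measurement of divisiveness from preferences was initiated by \citet{NavarreteEtAl2024} and developed by \citet{ColleyEtAl2023}. \citet{DelemazureEtAl2024} study the selection of conflicting pairs of proposals, and \citet{OuaguenouniEtAl2026} determine how much preference information different measures require. The closest work is that of \citet{Endriss2025}, who obtains three impossibility results, each from the analysis of a single profile. None of them involves Uniform Reinforcement. We are not aware of earlier work determining which functions this axiom permits.

Our notion of dispersion is absolute Lorenz dominance \citep{Moyes1987}, known in statistics as the dilation order \citep{ShakedShanthikumar2007}. \citet{BossertEtAl2021} axiomatise the range as a measure of income inequality. Here the range emerges from axioms that make no mention of extreme values. Our main argument compounds modest local trade-offs into an extreme one, as do the calibration theorems of \citet{Rabin2000} and \citet{NebelStefansson2023}, though the trade-offs have a different source. Our constructions are minima of linear functions that agree on the uniform distribution, an idea borrowed from \citet{GilboaSchmeidler1989}.

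\paragraph{Contribution.}
We work with five \emph{core axioms}: Position Unanimity, Uniform Reinforcement, Inversion Invariance, Positional Independence, and Dispersion. The \emph{range} of a proposal is the distance between its best and its worst position. For functions defined on all finite sets of proposals we show the following.
\begin{itemize}
\item[$(i)$] Under the core axioms, every selected proposal has at least half the maximal range, up to a logarithmic term (Theorem~\ref{thm:outliers}). With a weak form of reinforcement, called Merger Consistency, the factor of one half disappears (Theorem~\ref{thm:additive}).
\item[$(ii)$] The core axioms, Duplication Invariance, and Continuity are jointly inconsistent (Theorem~\ref{thm:impossible}).
\item[$(iii)$] The core axioms, Duplication Invariance, and Merger Consistency are consistent and single out one function up to ties (Theorem~\ref{thm:char}). Whenever some proposal is ranked both first and last, this function maximises the smaller of a proposal's numbers of first and last places.
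\end{itemize}
The rank variance satisfies every axiom just named except Uniform Reinforcement. So these results describe the price of that axiom.

\paragraph{Paper overview.}
Section~\ref{sec:model} sets up the model, Section~\ref{sec:classes} defines the functions we need, and Section~\ref{sec:axioms} states the axioms. The outlier theorem and the impossibility are proved in Section~\ref{sec:impossibilities}, and the results involving Merger Consistency in Section~\ref{sec:char}.

\section{The Model}\label{sec:model}

We adopt the model of \citet{Endriss2025}, except that the set of proposals may vary.

\paragraph{Notation and terminology.}
An \emph{agenda} $X$ is a finite nonempty subset of an infinite universe of proposals. A \emph{profile} $R$ assigns a strict ranking of $X$ to each agent in a finite nonempty electorate. We write $m$ and $n$ for the numbers of proposals and agents, and number positions from $1$ (top) to $m$. The union of two profiles on the same agenda with disjoint electorates is $R\oplus R'$. A profile is \emph{unanimous} if all its rankings coincide, and \emph{perfectly uniform} if all $m!$ rankings occur equally often. Logarithms are to base~$2$.

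\begin{definition}
A \textbf{divisiveness selection function} (DSF) $\Delta$ maps each profile $R$, on any agenda $X$, to a nonempty set $\Delta(R)\subseteq X$ of \emph{selected} proposals.
\end{definition}

\paragraph{Position distributions.}
By a \emph{distribution} we mean a finitely supported probability distribution on $\mathbb{Z}$ with rational values. All mixtures have rational weights. We write $\delta_k$ for the point mass at $k$. For an interval $I$ of integers, $\one_I$ is its indicator function and $u_I=\one_I/|I|$. The images of $p$ under $k\mapsto k+c$, $k\mapsto -k$, and $k\mapsto 2k$ are its \emph{shifts}, its \emph{mirror image}, and its \emph{stretch} $p^{(2)}$. If the support of $p$ has minimum $i$ and maximum $j$, then its \emph{range} and its \emph{extreme share} are
\[
\rg(p)=j-i \qquad\text{and}\qquad \ex(p)=\min\{p(i),p(j)\}.
\]
The \emph{position distribution} $\pi^R_x$ gives, for each $k$, the share of agents in $R$ who rank $x$ in position~$k$. When $R$ is clear, we write $\rg(x)$ and $\ex(x)$ for its range and extreme share.

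\paragraph{Comparing dispersion.}
For $p$ with quantile function $Q$, define the \emph{gap curve}
\[
g_p(t) \;=\; \frac1t\int_{1-t}^1 Q \;-\; \frac1{1-t}\int_0^{1-t}Q \qquad (0<t<1).
\]
If $p=\pi^R_x$, then $g_p(k/n)$ is the largest amount by which the average position of $x$ in a coalition of $k$ agents exceeds its average position among the other agents. This is a difference of normalised Borda scores, the quantity by which \citet{NavarreteEtAl2024} measure disagreement between two camps. We say that $p$ \emph{dominates} $q$, written $p\dom q$, if $g_p\geq g_q$ everywhere.

We use some standard facts \citep[Section~3.A]{ShakedShanthikumar2007}. A measure is a \emph{spread} of another if it gives every convex function at least as large an integral. For $p$ and $q$ on $\mathbb{Z}$ of equal mass and mean, this holds if and only if $\sum_{i<j}(j-i)(p(i)-q(i))\geq 0$ for all integers $j$. Among measures on an interval with given mass and mean, the one on the two endpoints is a spread of all others, and all are spreads of the point mass. Finally, $p\dom q$ if and only if $p$ is a spread of the real translate of $q$ that has the same mean as~$p$.

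\begin{lemma}\label{lem:gap}
Let $p$ be a distribution.
\begin{itemize}
\item[$(a)$] We have $0\leq g_p\leq\rg(p)$.
\item[$(b)$] If $p\leq 1/L$ everywhere, then $g_p\geq (L-1)/2$.
\item[$(c)$] If the support of $p$ is an interval on which $p\geq 1/L$, then $g_p\leq L/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part $(a)$ is immediate. Let $Z$ have distribution $p$, and let $U$ be independent and uniform on the real unit interval, so that $g_U=1/2$. The number $t(1-t)g_Z(t)$ is the maximum of $\mathbb{E}[(Z-\mathbb{E}Z)\varphi]$ over random variables $0\leq\varphi\leq1$ of mean $t$, so gap curves are subadditive. As $Z+U$ is a spread of $Z+1/2$, we get $g_Z\leq g_{Z+U}\leq g_Z+1/2$. The quantile function of $Z+U$ grows at rate at least $L$ in case $(b)$ and at most $L$ in case $(c)$. This gives $g_{Z+U}\geq L/2$ and $g_{Z+U}\leq L/2$, respectively.
\end{proof}

\section{Extremal and Geometric Selection Functions}\label{sec:classes}

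Any real-valued index $f$ on distributions induces the DSF $R\mapsto\argmax_x f(\pi^R_x)$. The \emph{rank-variance DSF} is an example. The DSF at which our axioms will arrive is quite different.

\begin{definition}
The \textbf{extremal DSF} $\Dext$ selects, among the proposals of maximal range, those of maximal extreme share.
\end{definition}

\noindent
To satisfy the axioms we shall have to break its ties with care. Call an enumeration $k_0,k_1,\ldots$ of an interval \emph{connected} if each of its initial segments is an interval. For an integer $b\geq2$ and a distribution $p$ with support in an interval $I$, let
\[
G_b(p)\;=\;\min \sum_{j\geq0} b^j\, p(k_j),
\]
where the minimum ranges over the connected enumerations of $I$. The choice of $I$ is immaterial: an endpoint without mass can be appended to an enumeration at no cost, and deleting it from one increases no exponent. As the last element of a connected enumeration is an endpoint, dynamic programming over subintervals computes $G_b$ in $O(|I|^2)$ arithmetic operations.

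\begin{definition}
The \textbf{geometric DSF} $\Delta_b$ is the DSF induced by $G_b$. The \textbf{lexicographic DSF} is given by $\Dlex(R)=\Delta_b(R)$ for any $b>n$.
\end{definition}

\noindent
The latter is well defined. For $b>n$ the numbers $n\cdot\pi^R_x(k_j)$ are digits in base $b$, so all the sums involved are compared lexicographically.

\begin{lemma}\label{lem:G}
For every $b\geq 2$, $p\dom q$ implies $G_b(p)\geq G_b(q)$. Also, $G_b(p^{(2)})=G_{b^2}(p)$.
\end{lemma}

\begin{proof}
Take an optimal enumeration for $p$ on a large interval and put $\ell(k_j)=b^j$. The neighbours of $k_0$ have larger weight than $k_0$. Any other interior point $k$ has a neighbour that comes later and thus has weight at least $2\ell(k)$. So the piecewise linear extension of $\ell$ is convex. Let $Y$ have distribution $q$, and let $p$ be a spread of $Y+\theta$. Then $G_b(p)\geq\mathbb{E}\,\ell(Y+\theta)$. The right-hand side is a weighted average of $\mathbb{E}\,\ell(Y+\lfloor\theta\rfloor)$ and $\mathbb{E}\,\ell(Y+\lceil\theta\rceil)$, each of which is at least $G_b(q)$.

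For the second claim, a connected enumeration of $[0,2r]$ lists its even points in an order corresponding to a connected enumeration of $[0,r]$. An even point preceded by $j$ others has index at least $2j$. Any such order can be realised with indices exactly $2j$, by listing each odd point just before it is needed.
\end{proof}

\section{Normative Requirements}\label{sec:axioms}

\paragraph{Core axioms.}
The first three axioms are those of \citet{Endriss2025}. The third expresses the view that divisiveness is separate from popularity.

\begin{axiom}
\textbf{Position Unanimity:} if $R$ is not unanimous and $\rg(x)=0$, then $x\notin\Delta(R)$.
\end{axiom}

\begin{axiom}
\textbf{Uniform Reinforcement:} $\Delta(R\oplus R^U)=\Delta(R)$ whenever $R^U$ is perfectly uniform.
\end{axiom}

\begin{axiom}
\textbf{Inversion Invariance:} reversing all rankings in $R$ does not change $\Delta(R)$.
\end{axiom}

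\noindent
The next axiom follows the pattern of Arrovian independence for choice functions \citep{Hansson1969}. It says that whether $x$ rules out $y$ depends only on how often these two proposals occupy each position.

\begin{axiom}
\textbf{Positional Independence:} if $x\in\Delta(R)$ and $y\notin\Delta(R)$, and a profile $R'$ on any agenda has proposals $x',y'$ with $\pi^{R'}_{x'}=\pi^R_x$ and $\pi^{R'}_{y'}=\pi^R_y$, then $y'\notin\Delta(R')$.
\end{axiom}

\noindent
For instance, appending a proposal that everyone ranks last cannot turn an unselected proposal into a selected one. The axiom implies that any bijection between the agendas of two profiles that preserves position distributions also preserves the selection. So we may freely rename agents, rename proposals, and replicate the electorate.

\begin{axiom}
\textbf{Dispersion:} if $\pi^R_x\dom\pi^R_y$ and $y\in\Delta(R)$, then $x\in\Delta(R)$.
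\end{axiom}

\noindent
This axiom applies only if, for every coalition size, $x$ can separate a coalition from its complement at least as far as $y$ can. We refer to Axioms~1--5 as the \emph{core axioms}.

\paragraph{Merging electorates.}
Endriss rejects the classical reinforcement axiom, because a proposal can become divisive when two groups that differ about it are merged. The following axiom keeps a part of reinforcement that is untouched by this objection.

\begin{axiom}
\textbf{Merger Consistency:} if $x\in\Delta(R)\cap\Delta(R')$, $\pi^R_y=\pi^{R'}_y$, and $y\in\Delta(R\oplus R')$, then $x\in\Delta(R\oplus R')$.
\end{axiom}

\noindent
The next axiom, due to \citet{Young1975}, prevents a fixed group from overruling an arbitrarily large one. Here $kR$ is the union of $k$ copies of $R$.

\begin{axiom}
\textbf{Continuity:} for all $R$ and $R'$ on the same agenda, $\Delta(kR\oplus R')\subseteq\Delta(R)$ for all sufficiently large $k$.
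\end{axiom}

\paragraph{Accounting for duplicates.}
Our last axiom concerns clones \citep{Tideman1987}, in the special case where every proposal is submitted twice. Let $R^{(2)}$ result from $R$ by replacing each proposal with two copies, which all agents rank adjacently and in the same order.

\begin{axiom}
\textbf{Duplication Invariance:} $\Delta(R^{(2)})$ is the set of all copies of members of $\Delta(R)$.
\end{axiom}

\begin{proposition}\label{prop:examples}
Each of the following DSFs satisfies the seven axioms other than the one listed next to it.
\begin{center}
\begin{tabular}{ll}
the rank-variance DSF & Uniform Reinforcement\\
the DSF induced by $1-\sum_k p(k)^2$ & Dispersion\\
the DSF selecting all proposals & Position Unanimity\\
$\Delta_b$, for any $b\geq2$ & Duplication Invariance\\
$\Dlex$ & Continuity
\end{tabular}
\end{center}
\end{proposition}

\begin{proof}
The third line is trivial. Each of the three indices (the variance, $1-\sum_kp(k)^2$, and $G_b$) is continuous, concave, invariant under shifts and mirroring, and minimal exactly at point masses. This gives Positional Independence, Continuity, Inversion Invariance, and Position Unanimity. It also gives Merger Consistency: by concavity the index of $x$ in $R\oplus R'$ is at least the smaller of its two previous values, while that of $y$ is unchanged.

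The variance respects dominance, and stretching multiplies it by four. The second index is unchanged by stretching. It equals $1-1/m-\|p-u_{[1,m]}\|_2^2$, which gives Uniform Reinforcement. All enumerations of $I$ give $u_I$ the same value, so
\[
G_b((1-t)p+tu_I)=(1-t)\,G_b(p)+t\,G_b(u_I)
\]
for $p$ on $I$. Hence $\Delta_b$ satisfies Uniform Reinforcement, and it satisfies Dispersion by Lemma~\ref{lem:G}. Each instance of Axioms~1--6 involves finitely many profiles, so $\Dlex$ inherits these axioms from $\Delta_b$ for large $b$. It satisfies Duplication Invariance by the second part of Lemma~\ref{lem:G}.
\end{proof}

\section{Impossibility Results}\label{sec:impossibilities}

The core axioms are thus consistent. We now show that they cannot be satisfied without giving great power to individual agents.

\begin{theorem}\label{thm:outliers}
Let $\Delta$ satisfy the core axioms. If in a profile $R$ with $n$ agents and $m$ proposals we have
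\[
\rg(x)\;\geq\;2\rg(y)+\log(nm)+3,
\]
then $y\notin\Delta(R)$.
\end{theorem}

\noindent
In the four lemmas that follow, $\Delta$ satisfies the core axioms. We first extract an order on distributions from $\Delta$. We then show that a uniform layer of agents is worth at least as much as a layer that is one position shorter and more than twice as thick. Repeating this trade turns one outlier into a large part of the population.

\paragraph{From selections to comparisons.}
For profiles $R$ and $R'$ on disjoint agendas with the same electorate, the \emph{concatenation} $R\cdot R'$ has each agent list her ranking from $R$ followed by her ranking from $R'$. We can always equalise electorates by replication and renaming.

An \emph{insertion profile} for a distribution $p$ on $[1,m]$ is one in which a \emph{main proposal} $x$ has distribution $p$, while all agents rank the other proposals in the same order $z_1,\ldots,z_{m-1}$. If $x$ is in position $Z$, then $z_j$ is in position $j+1-\one_{Z>j}$. Both $\one_{Z>j}$ and $Z-\one_{Z>j}$ are nondecreasing in $Z$, so their quantile functions, and hence their gap curves, add up to those of $Z$. Thus the distribution of each $z_j$ is dominated by the mirror image of~$p$.

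\begin{lemma}\label{lem:order}
There is a weak order $\succeq$ on distributions such that, for every $R$, $\Delta(R)$ consists of the proposals whose distributions are $\succeq$-maximal in $R$. Moreover, $p\dom q$ implies $p\succeq q$, and every distribution is equivalent to its shifts and to its mirror image.
\end{lemma}

\begin{proof}
We first claim that if $\Delta(R\cdot R')$ meets the agenda $X$ of $R$, then it meets it in exactly $\Delta(R)$. Take $z\in\Delta(R\cdot R')\cap X$ and $x\in\Delta(R)$. Each has the same distribution in both profiles, so Positional Independence gives $z\in\Delta(R)$ and $x\in\Delta(R\cdot R')$. By Inversion Invariance the corresponding claim holds for $R'$.

Call a distribution up to shifts a \emph{shape}. By Dispersion, two proposals of the same shape in one profile are both selected or both unselected. Next we show:
\begin{itemize}
\item[$(*)$] If shapes $p$ and $q$ both occur in $R$ and in $R'$, $p$ is selected in $R$, and $q$ is selected in $R'$, then $q$ is selected in $R$.
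\end{itemize}
Consider $R\cdot R'$. If its selection meets the first block, then $p$ is selected there, and hence also in the second block. So the selection meets the second block in any case. Then $q$ is selected in the second block, hence in the first, and hence in $R$.

A \emph{test profile} for a finite nonempty set $S$ of shapes is a profile in which all members of $S$ occur and at least one is selected. To construct one, let $B$ be a concatenation of insertion profiles for the members of $S$. Let $B'$ be the inversion of $B$, with each proposal $z$ renamed to $z'$. Inverting $B\cdot B'$ merely exchanges each $z$ with $z'$, so $z$ is selected if and only if $z'$ is. If $z$ is a selected proposal of $B$ other than the main proposal $x$ of its block, then the distribution of $x'$ dominates that of $z$. So $x'$ and $x$ are selected too. Thus $B\cdot B'$ is a test profile.

Let $C(S)$ be the set of members of $S$ selected in a test profile. By $(*)$ it does not depend on the test profile. If $S\subseteq S'$ and $C(S')$ meets $S$, then a test profile for $S'$ is one for $S$, so $C(S)=C(S')\cap S$. A choice function on all finite sets with this property maximises a weak order \citep{Arrow1959}. Every profile is a test profile for its own set of shapes, so this order represents $\Delta$. The claim on dominance follows from Dispersion, and that on mirror images from the profile $B\cdot B'$ for $S=\{p\}$.
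\end{proof}

\noindent
We write $\succ$ and $\sim$ for the strict and the symmetric part of $\succeq$.

\paragraph{Trading layers.}
A \emph{state} is a finitely supported sequence $a=(a_2,a_3,\ldots)$ of nonnegative rationals whose \emph{atom} $\alpha(a)=1-\sum_j j a_j$ is positive. We say that it has $a_j$ units of \emph{layer} $j$, and define
\[
\sigma(a,k)=\alpha(a)\,\delta_k+\sum_j a_j\one_{[1,j]},\qquad \sigma(a)=\sigma(a,1).
\]
Uniform Reinforcement lets us move the atom freely within the shortest layer.

\begin{lemma}\label{lem:atom}
If a state $a$ has no layers shorter than $L$, then $\sigma(a,k)\sim\sigma(a)$ for all $k\in[1,L]$.
\end{lemma}

\begin{proof}
Choose a sufficiently divisible $n$. Start with a unanimous profile of $n\alpha(a)$ agents on $L$ proposals. By Dispersion, all $L$ are selected. For $j=L,L+1,\ldots$, up to the longest layer, add a perfectly uniform profile of $nja_j$ agents on the current $j$ proposals, and then append a proposal that everyone ranks last. The first operation preserves the selection. The second changes no existing distribution and adds a point mass, which every distribution dominates. So the original $L$ proposals remain selected throughout. Their final distributions are $\sigma(a,1),\ldots,\sigma(a,L)$.
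\end{proof}

\noindent
Call a trade leading from state $a$ to state $a'$ \emph{valid} if $\sigma(a)\succeq\sigma(a')$. For $L\geq2$, the following two trades are valid whenever they lead from a state to a state.
\begin{itemize}
\item[(T1)] Give $\eta$ units of layer $L+1$ for $\frac{L+1}{L-1}\eta$ units of layer $L$.
\item[(T2)] If there are no layers shorter than $L$, give $\eta$ units of layer $L+2$ and $2\eta$ units of layer $L$ for $3\eta$ units of layer $L+1$.
\end{itemize}
Indeed, for (T1) we have
\[
\sigma(a)-\sigma(a')=\eta\left(\delta_{L+1}+\tfrac{L+1}{L-1}\,\delta_1-\tfrac{2}{L-1}\,\one_{[1,L]}\right).
\]
So mass on the endpoints of $[1,L+1]$ is replaced by a measure on that interval with the same mass and mean. For (T2) we have $\sigma(a,L)-\sigma(a',L)=\eta(\delta_L-2\delta_{L+1}+\delta_{L+2})$. So $\sigma(a,L)$ is a spread of $\sigma(a',L)$, and Lemma~\ref{lem:atom} applies.

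\begin{lemma}\label{lem:trade}
For each $L\geq2$ there is a rational $\rho_L>2$ with the following property. In any state with no layers shorter than $L$, giving $\eta$ units of layer $L+1$ for $\rho_L\eta$ units of layer $L$ is valid, provided the result is a state.
\end{lemma}

\begin{proof}
By (T1) we can take $\rho_2=3$. Suppose $\rho_L$ is given, and consider states with no layers shorter than $L+1$. There are two ways to convert layer $L+2$ into layer $L+1$. One is (T1), at rate $\lambda=(L+2)/L$. The other is a \emph{round} of size $\beta$: first give $2\beta/\rho_L$ units of layer $L+1$ for $2\beta$ units of layer $L$, and then apply (T2) with $\eta=\beta$. A round leaves no layer $L$ behind and converts $\beta$ units at the net rate $\kappa=3-2/\rho_L>2$. But it needs an initial stock of layer $L+1$.

Fix a rational $0<\theta<1$ with $\rho_{L+1}:=\theta\lambda+(1-\theta)\kappa>2$. To convert $\eta$ units, use (T1) on $\theta\eta$ of them, and then perform $N$ rounds of size $(1-\theta)\eta/N$. Both $\lambda$ and $\kappa$ exceed $(L+2)/(L+1)$, so each of these steps reduces the atom. Hence, before every round the atom is at least its final value, which is positive, and there are at least $\theta\lambda\eta$ units of layer $L+1$. For large $N$, the sequence reached in the middle of each round is therefore a state as well. So all steps are valid.
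\end{proof}

\begin{lemma}\label{lem:key}
Let $c$ be a positive integer, let $L=c+5$, and suppose $g_q\leq c/2$. If $p$ has range $r\geq1$ and
\[
\ex(p)\cdot 2^{r-L}\cdot\frac{L}{r}\;\geq\;1,
\]
then $p\succ q$.
\end{lemma}

\begin{proof}
Write $w=\ex(p)$. As $w\leq 1/2$, the hypothesis forces $L<r$. Shift $p$ so that its extreme points are $1$ and $r+1$. Its mean $\mu$ then satisfies $1+wr\leq\mu\leq r+1-wr$.

We begin by finding a layer in $p$. For $k\in[1,r]$, let $\mu_k$ be the mean of $p_k=(1-w)\delta_k+wu_{[1,r]}$. We have $\mu_1\leq\mu$ and $\mu_r\geq\mu-1$, and consecutive values differ by less than $1$. So $\theta=\mu-\mu_k$ lies between $0$ and $1$ for some $k$. The translate of $wu_{[1,r]}$ by $\theta$ lies between $1$ and $r+1$. As $p$ has mass at least $w$ at both of these points, it contains a measure on $\{1,r+1\}$ with the same mass and mean as that translate. Replace this measure with the translate, and collapse the rest of $p$ to its mean, which must be $k+\theta$. This shows $p\dom p_k$. By Lemma~\ref{lem:atom}, $p\succeq\sigma(a)$ for the state $a$ consisting of $w/r$ units of layer $r$.

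Now use Lemma~\ref{lem:trade} to convert all of layer $r$ into layer $r-1$, then into layer $r-2$, and so on. The atom starts at $1-w\geq 1/2$ and decreases linearly during each conversion. If we could complete the conversion into layer $L$, we would obtain more than $2^{r-L}w/r\geq1/L$ units of it, and the atom would be negative. So we can stop earlier, at the moment when the atom equals $1/(L(L-1))$. All layers then have length at least $L$. We obtain a distribution $\sigma$ with $p\succeq\sigma$ whose values are at most
\[
\frac1L+\frac1{L(L-1)}=\frac1{c+4}.
\]

It remains to make the comparison strict. Let $K=c+2\geq3$. Take a profile on $K$ proposals in which one proposal is always last and the others occur in all their orders equally often. By Position Unanimity the last proposal is not selected. Adding a perfectly uniform profile of suitable relative size shows that $\tau^+\succ\tau^-$, where
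\[
\tau^+=(1-K^{-2})\,u_{[1,K]}+K^{-2}u_{[1,K-1]},\qquad
\tau^-=(1-K^{-2})\,u_{[1,K]}+K^{-2}\delta_K.
\]
On $[1,K]$ we have $\tau^+\geq1/(K+1)$ and $\tau^-\leq1/(K-1)$. Lemma~\ref{lem:gap} gives $g_\sigma\geq(c+3)/2\geq g_{\tau^+}$ and $g_{\tau^-}\geq c/2\geq g_q$. Hence $p\succeq\sigma\succeq\tau^+\succ\tau^-\succeq q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outliers}]
If $\rg(y)=0$, use Position Unanimity. Otherwise apply Lemma~\ref{lem:key} to $p=\pi^R_x$ and $q=\pi^R_y$ with $c=2\rg(y)$. Its condition holds because $\ex(p)\geq1/n$, $2^{r-L}\geq nm/4$, and $L/r\geq7/m$.
\end{proof}

\paragraph{Duplicates and Continuity.}
The logarithmic term allows an exponentially large population to outweigh an outlier. Duplication Invariance removes even this protection.

\begin{theorem}\label{thm:impossible}
If $\Delta$ satisfies the core axioms and Duplication Invariance, then $\rg(x)>2\rg(y)$ implies $y\notin\Delta(R)$, whatever the number of agents. In particular, no DSF satisfies the core axioms, Duplication Invariance, and Continuity.
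\end{theorem}

\begin{proof}
Duplicating $j$ times multiplies all ranges by $2^j$, but increases $\log(nm)$ only by $j$. For large $j$, Theorem~\ref{thm:outliers} excludes the copies of $y$, so $y\notin\Delta(R)$.

Now let $R=(abcdef,\,bacdef)$ and $R'=(abdefc)$. In $kR\oplus R'$, proposal $c$ has range $3$ and all others have range $1$. So $\Delta(kR\oplus R')=\{c\}$ for every $k$. But $c\notin\Delta(R)$ by Position Unanimity.
\end{proof}

\noindent
By Proposition~\ref{prop:examples}, the impossibility disappears if we drop any one of Uniform Reinforcement, Dispersion, Position Unanimity, Duplication Invariance, and Continuity. The next example shows that Theorem~\ref{thm:outliers} needs Positional Independence to link agendas of different sizes.

\begin{example}\label{ex:fixed}
For real $c$ between $1$ and $m$, let $K_c=\sum_{k=1}^m\big((k-1)^2-(k-c)^2\big)\geq0$. On agendas of size $m$, maximise the index
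\[
V(p)=\min_{c}\Big(\sum_k (k-c)^2p(k)+K_c\cdot\min\{p(1),p(m)\}\Big).
\]
This is a minimum of expectations of convex functions, all with the same sum over $[1,m]$. So $V$ respects spreads and yields Uniform Reinforcement. It is at least the variance, with equality unless $\rg(p)=m-1$. This gives Position Unanimity. It also gives Dispersion, because $p\dom q$ and $\rg(q)=m-1$ force $p$ to be a spread of $q$. Inversion Invariance, Merger Consistency, Continuity, and Positional Independence for agendas of equal size hold as in Proposition~\ref{prop:examples}. Yet this DSF agrees with the rank variance whenever no proposal is ranked both first and last, so it escapes the conclusion of Theorem~\ref{thm:outliers}.
\end{example}

\section{Characterisation Results}\label{sec:char}

We now add Merger Consistency. Throughout this section $\Delta$ satisfies that axiom and the core axioms, and $\succeq$ is the order of Lemma~\ref{lem:order}.

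\paragraph{Removing the factor of two.}
We need two further properties of $\succeq$. Call $p$ and $q$ \emph{compatible} if $p+q\leq1$ everywhere.

\begin{lemma}\label{lem:mix}
If $p\succeq q$, then $v\succeq q$ for every mixture $v$ of $p$ and $q$.
\end{lemma}

\begin{proof}
After a common shift, take insertion profiles for $p$ and for $q$ with the same main proposal $x$ and the same order of the other proposals. Concatenate each with an insertion profile for $q$ with main proposal $y$. By Lemma~\ref{lem:order}, a main proposal is maximal within its block, so $x$ is selected in both profiles. In their union, with suitable multiplicities, $x$ has distribution $v$. The union is again a concatenation of two insertion profiles, so $x$ or $y$ is selected. By Merger Consistency, $x$ is selected in either case.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $p$ and $q$ be compatible distributions on an interval $I$ with $|I|\geq3$. Suppose one of them is weakly above, under $\succeq$, all distributions of range at most $2$. Then, for $0<t<1$,
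\[
p\succeq q\quad\Longleftrightarrow\quad(1-t)p+tu_I\;\succeq\;(1-t)q+tu_I.
\]
\end{lemma}

\begin{proof}
We may assume $I=[1,m]$. The matrix with rows $p$, $q$, and $m-2$ copies of $(\one_I-p-q)/(m-2)$ is doubly stochastic and rational. By the Birkhoff--von Neumann theorem, it lists the position distributions of some profile. In each ranking, rearrange the $m-2$ additional proposals into one fixed order, within the positions they occupy. Their ranges are now at most $2$, so $p$ or $q$ is selected. By Uniform Reinforcement, the same ones among these two proposals are selected after adding a perfectly uniform profile.
\end{proof}

\begin{theorem}\label{thm:additive}
Let $\Delta$ satisfy the core axioms and Merger Consistency. If in a profile $R$ we have $\rg(x)\geq\rg(y)+\log n+3\log m+17$, then $y\notin\Delta(R)$.
\end{theorem}

\begin{proof}
Let $q=\pi^R_y$. Let $J$ be an interval of $j=\rg(y)+6$ points containing its support, and let $I$ be the concentric interval of $k=j+2\lceil\log m\rceil+8$ points. Then $\rg(x)\geq k+\log(nm)+1$, so $k<m$. We show that $u_I\succeq q$. Put
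\[
\bar q=\frac{\one_J-q}{j-1},\qquad z=\Big(1-\frac1{2j}\Big)\bar q+\frac1{2j}\,u_I.
\]
The distribution $z$ has range $k-1$ and extreme share $1/(2jk)$. As $2^{k-j-6}\geq4m^2\geq2k^2$, Lemma~\ref{lem:key} with $c=j$ gives $z\succ u_J$. All values of $z$ and $u_J$ are at most $1/5$, so Lemma~\ref{lem:lift} applies by Lemma~\ref{lem:gap}. With $t=(j-1)/(2j-1)$ it gives
\[
z':=\tfrac12\bar q+\tfrac12u_I\;=\;(1-t)z+tu_I\;\succ\;(1-t)u_J+tu_I\;=:\;v.
\]
But $v=\frac1{2j-1}q+\frac{2j-2}{2j-1}z'$. By Lemma~\ref{lem:mix}, $v\succeq q$ or $v\succeq z'$, so $v\succeq q$. As $u_I$ is a spread of $v$, we get $u_I\succeq q$.

Finally, Lemma~\ref{lem:key} with $c=k$ gives $\pi^R_x\succ u_I$, because $\ex(x)\geq1/n$, $2^{r-L}\geq nm/16$, and $L/r\geq16/m$.
\end{proof}

\begin{example}
The coefficient of $\log n$ in Theorems~\ref{thm:outliers} and~\ref{thm:additive} cannot be reduced. Let $s\geq1$, $n=2^{h+2}$, and $r=s+h$. Concatenate insertion profiles for $(1-\frac1n)\delta_1+\frac1n\delta_{r+1}$ and $\frac12\delta_1+\frac12\delta_{s+1}$, with main proposals $x$ and $y$, using $m=r+s+2$ proposals. The $G_2$-values of $x$ and $y$ are $1+(2^r-1)/n$ and $1+(2^s-1)/2$. The latter is larger, so $\Delta_2$ selects $y$, although $\rg(x)=\rg(y)+\log n-2$. For fixed $s$ we have $\log m=O(\log\log n)$.
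\end{example}

\paragraph{The extremal DSF.}
In a large electorate, many proposals may have the full range $m-1$. Our final theorem covers such profiles as well.

\begin{theorem}\label{thm:char}
There is a DSF satisfying the core axioms, Merger Consistency, and Duplication Invariance. Every such DSF $\Delta$ has $\Delta(R)\subseteq\Dext(R)$ for all profiles $R$.
\end{theorem}

\noindent
Existence is witnessed by $\Dlex$. So assume from now on that $\Delta$ also satisfies Duplication Invariance. We compare nonnegative measures of equal mass, and speak of their compatibility, after normalising them. We shall use four facts.
\begin{itemize}
\item[(S)] $p\succeq q$ if and only if $p^{(2)}\succeq q^{(2)}$.
\item[(R)] If $\rg(p)>\rg(q)$, then $p\succ q$.
\item[(U)] Lemma~\ref{lem:lift} applies to any compatible pair in which some range is at least $3$.
\item[(F)] Let $p$ and $q$ be positive on $I=[0,r]$ and zero elsewhere, with $r\geq3$, and let $t=\min\{q(0),q(r)\}$. If $p>t$ and $q\geq t$ on $I$, and $p-t\one_I$ and $q-t\one_I$ are compatible, then $p\succ q$.
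\end{itemize}
For (S), duplicate a test profile for $\{p,q\}$. For (R), duplicate it repeatedly until Theorem~\ref{thm:additive} applies. Fact (U) follows from (R). In (F), the measure $p-t\one_I$ has larger range than $q-t\one_I$, so (R) and (U) apply.

The main step is to show that, for a given range, the two ends take precedence over everything in between.

\begin{lemma}\label{lem:ends}
Let $p$ and $q$ be compatible distributions on $[0,r]$, with $r\geq3$. If $p(0)>q(0)$ and $p(r)>q(r)$, then $p\succeq q$.
\end{lemma}

\begin{proof}
Let $\theta=\min\{p(0)-q(0),\,p(r)-q(r)\}/22$. By (S) we may stretch $p$ and $q$ by a large power of two, $h$. We keep their names. They now lie on the multiples of $h$ in $I=[0,2k]$, where $2k=hr$. Let $A=\one_I$, and let $E$ be the indicator function of the even points of $I$.

For rational vectors $v,v'$ on $I$ with sum zero, write $v\succeq_0v'$ if $A+\varepsilon v\succeq A+\varepsilon v'$ for small rational $\varepsilon>0$. By (U) this does not depend on $\varepsilon$. So $\succeq_0$ is a weak order that is invariant under positive rational scaling, and it inherits Lemma~\ref{lem:mix}. Put $\hat p=p-u_I$ and $\hat q=q-u_I$. By (U) it suffices to prove $\hat p\succeq_0\hat q$.

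\emph{An improving direction.} For any distribution $\nu$ on the even points of $I$, let
\[
z=\tfrac74E+\beta\nu-A,\qquad\text{where }\beta=\tfrac{k-3}{4}.
\]
This vector has sum zero. We claim that $20z\succeq_0\hat q$. In the measure $A+\hat q/20$, split the mass of every odd point equally between its neighbours. The result $W$ is a spread of $A+\hat q/20$. As $\|\hat q\|_1\leq2$, it is within $0.1$ of $1.5$ at both endpoints, and within $0.1$ of $2$ at the other even points.

Let $t$ be the smaller endpoint value of $W$, so that $1.4\leq t\leq1.6$. Both $W$ and $A+z$ live on the even points, where $W\geq t$ and $A+z>t$. After subtracting $tE$, each has mass at least $0.4k-0.6$, and their sum is at most $k/4+0.3$ at every point. So they are then compatible for $k\geq6$. By (F) and (S) we get $A+z\succ W\succeq A+\hat q/20$. The first and last of these measures are compatible, so (U) proves the claim. Lemma~\ref{lem:mix} now gives
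\[
(1-\theta)\hat q+20\theta z\;\succeq_0\;\hat q.
\]

\emph{A spread.} It remains to choose $\nu$ such that adding
\[
s\;=\;\hat p-(1-\theta)\hat q-20\theta z\;=\;(p-q)+\theta\hat q+20\theta\big(A-\tfrac74E\big)-20\theta\beta\nu
\]
to a measure produces a spread of it. The vector $s$ has sum zero. Both $A$ and $E$ are symmetric about $k$, and the first moment of $(p-q)+\theta\hat q$ about $k$ is at most $3k$ in absolute value. So the first moment of $s$ vanishes for a suitable rational mean of $\nu$ within $3k/(20\theta\beta)$ of $k$. For large $h$ we can thus choose such a $\nu$ with support within distance $C$ of $k$, where $C$ does not depend on $h$.

We must check that $\Phi(j)=\sum_{i<j}(j-i)s(i)\geq0$ for $0<j<2k$. As also $\Phi(j)=\sum_{i>j}(i-j)s(i)$, the case $j\geq k$ is symmetric to the case $1\leq j\leq k$, which we treat. We have
\[
\sum_{i<j}(j-i)\big(A-\tfrac74E\big)(i)\;\geq\;\frac{j(j+1)}2-\frac74\cdot\frac{(j+1)^2}{4}\;\geq\;\frac{j^2}{16}-j.
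\]
The term $\theta\hat q$ contributes at least $-2\theta j$ to $\Phi(j)$. If $j\leq h$, then $p-q$ contributes $(p(0)-q(0))j\geq22\theta j$, and $\nu$ contributes nothing, since $h\leq2k/3\leq k-C$ for large $h$. So $\Phi(j)\geq0$. If $h<j\leq k$, then
\[
\Phi(j)\;\geq\;\tfrac54\theta j^2-3j-20\theta\beta C.
\]
As $\beta\leq rj/8$, this is positive for large $h$. Hence $\hat p\succeq_0(1-\theta)\hat q+20\theta z\succeq_0\hat q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
By (R), it remains to show $p\succ q$ when both have extreme points $0$ and $r\geq1$, and $\ex(p)>\ex(q)$. By (S) we may assume that $r\geq4$ and that both live on even points.

Suppose first that $p$ and $q$ are compatible. For this case we use only that $r\geq4$. Let $P$ and $Q$ result from mixing $p^{(2)}$ and $q^{(2)}$ with $u_{[0,2r]}$, with the same weight close to $1$ on the latter. Their four endpoint values are close to $1/(2r+1)$, and $\ex(P)>\ex(Q)$. Choose distributions $p'$ and $q'$ on $[0,r]$, each constant on $[1,r-1]$, as follows. The endpoint values of $p'$ are slightly below those of $P$, and those of $q'$ are slightly above those of $Q$, so that still $\ex(p')>\ex(q')$.

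The interior values of $p'$ and $q'$ are close to $\frac{2r-1}{(2r+1)(r-1)}$, which exceeds $\frac{2}{2r+1}$. After subtracting $\ex(q')\one_{[0,r]}$ and normalising, both are close to $u_{[1,r-1]}$ and hence compatible. So $p'\succ q'$ by (F). All values of $P$, $Q$, $p'$, and $q'$ are below $1/2$, so Lemma~\ref{lem:ends} and (S) give
\[
P\;\succeq\;p'^{(2)}\;\succ\;q'^{(2)}\;\succeq\;Q.
\]
By (U) and (S), $p\succ q$.

In general, choose a rational $t$ with $\ex(q)<t<\ex(p)$. Let $v$ have mass $t$ at each of $0$ and $r$, with the rest divided equally among the odd points in between. Then $p$ and $v$ are compatible, so $p\succ v$. Let $v'=(1-\lambda)v+\lambda q$ for a small $\lambda>0$. As all values of $v$ are below $1/2$, the distributions $v$ and $v'$ are compatible. As $\ex(v')<t$, we get $v\succ v'$. By Lemma~\ref{lem:mix} this rules out $q\succeq v$. Hence $p\succ v\succ q$.
\end{proof}

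\section{Conclusion}

Uniform Reinforcement appears to ask only that a measure ignore noise. We have seen that, together with the other core axioms, it makes one distant opinion count for more than exponentially many nearby ones. With Merger Consistency and Duplication Invariance it leads to a specific definition of divisiveness, unique up to ties, which looks only at the two most extreme positions of each proposal. A designer who finds this unacceptable has several ways out. She can give up Uniform Reinforcement and keep the variance, give up Dispersion and ignore distances between positions, or let the measure depend on the size of the agenda, as in Example~\ref{ex:fixed}.

Some questions remain open. We do not know whether the factor of two in Theorem~\ref{thm:outliers} is needed, or whether Inversion Invariance, which is used only for Lemma~\ref{lem:order}, can be dropped. We have not described all admissible ways of breaking the ties of $\Dext$. Finally, Positional Independence restricts attention to measures based on positions. The consequences of Uniform Reinforcement for measures that also use which proposals are ranked above which, as that of \citet{NavarreteEtAl2024} does, remain to be understood.

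\end{document}
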